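# Self-adjusting smoothing for sums of $l^p$-norms. Convergence rates beyond the spectral bound.

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We minimize $\|Bx\|_1+\lambda\|Dx-u^0\|_p$, $1\le p\le\infty$, over a closed convex set. The operator $A=(B,\lambda D)$ is accessed through matrix-vector products, and a bound $R$ on the distance to a minimizer is given. Classical smoothing has error $2\|A\|\sqrt\Delta\,R/N$ after $N$ iterations, where $\sqrt\Delta$ is the radius of the dual set. We give two deterministic algorithms whose smoothing parameters are read from the products already computed.

For $p\in\{1,2\}$, the first one replaces $\|A\|\sqrt\Delta$ by $\sqrt{\pi/2}$ times the Lipschitz constant of the objective, at the usual cost per iteration. The second one is our main result. Given $\Gamma\ge\gamma_{2N}$, its error is at most $78R\Gamma/N^{3/2}$, where $\gamma_{2N}$ measures the rows of $A$ on subspaces of dimension $2N$. Each of its iterations uses four products and solves exactly an auxiliary convex problem that needs no product. This contains the classical bound up to a constant. It also gives the rate $N^{-3/2}$ in terms of row norms, and the dimension-free rate $\lambda\|D\|RN^{1/p-3/2}$ for fixed $2<p<\infty$ when only products with $D$ and $D^*$ are counted. In high dimension, these orders are optimal among deterministic methods.

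## 1. Introduction

Variational image restoration leads to large nonsmooth convex problems. Their linear operators (blur, sampling, wavelet transforms) are often available only as routines, so the number of calls to these routines is a natural measure of cost.

Building on Nesterov's smoothing [11], Weiss, Carlavan, Blanc-Féraud and Zerubia [18] minimize sums of $l^p$-norms of affine maps, $p\in\{1,2,\infty\}$, over possibly unbounded sets. Their main estimate bounds the error after $N$ iterations by

$$\frac{2\|A\|\sqrt\Delta\,R}{N},\tag{1}$$

with $R$ measured to a solution of the regularized problem. Primal-dual methods [4] have bounds of the same form. Over all bilinear saddle point problems, only the constant in (1) can be improved [10, 13]; see also [19] for $l^p$ regression with $1\le p<2$. However, (1) sees the operator only through its spectral norm, and the dual set only through its radius. Diagonal preconditioning [15] uses more information, but it needs the entries of $A$.

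Karmarkar, O'Carroll and Sidford recently showed that it pays to learn a model of $A$ from the products. They obtain rates in terms of Schatten norms for games on two Euclidean balls [7]. For games on a ball and a simplex, which essentially correspond to a single $l^\infty$ term, they obtain $N^{-3/2}$ up to logarithmic factors [8]. Kornowski and Shamir [9] prove a nearly matching lower bound.

Our contribution is one estimate, Proposition 2, which holds for every $p$, in the presence of an $l^1$ term and with arbitrary convex constraints. It has no hidden logarithm, and it depends on $A$ only through a square function. For $p=1$, it does as well as the Euclidean bounds under the best rescaling of the rows, up to a constant and without knowing that rescaling. For a single $l^p$ term with $p>2$, it improves the exponent of $N$ in (1) under the same hypotheses. To our knowledge, this estimate and the resulting optimal rates for $2<p<\infty$ are new.

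Several ingredients are borrowed. The special functions of Section 3 come from martingale inequalities of Burkholder [2] and Osękowski [12]. Foster, Rakhlin and Sridharan [6] used the latter to obtain regret bounds of AdaGrad type [5]. We also use smoothing by infimal convolution [1], prediction by the previous iterate [16], and the Gaussian argument behind the little Grothendieck inequality [14]. Our second algorithm keeps a model of $A$ as in [7, 8], corrects a proximal step as in [17], and replaces a line search by a damping, in the spirit of [3]. The new step is to attach the smoothing to the explored subspace. The errors made by the model on the primal and dual sides then cancel exactly.

## 2. The problems and the quantities considered

Let $B\in\mathbb R^{o\times n}$, $D\in\mathbb R^{m\times n}$, $u^0\in\mathbb R^m$, $\lambda>0$ and $p\in[1,\infty]$. Let $X\subset\mathbb R^n$ be closed and convex. The model of [18] is

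$$\min_{x\in X}\ \Psi(x),\qquad \Psi(x)=\|Bx\|_1+\lambda\|Dx-u^0\|_p.\tag{2}$$

We allow $o=0$, in which case the first term is absent. We are given $x^0\in X$ and $R>0$ such that some minimizer $x^*$ satisfies $\|x^0-x^*\|\le R$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. Powers of vectors and inequalities between vectors are coordinatewise. A *product* is one application of $A$ or $A^*$, where

$$A=\begin{bmatrix}B\\ \lambda D\end{bmatrix}\neq0,\qquad h=\begin{bmatrix}0\\ \lambda u^0\end{bmatrix}.$$

For $s=(s_B,s_D)$, set $\sigma(s)=\|s_B\|_1+\|s_D\|_p$, and let $Y$ be the unit ball of the dual norm. Then

$$\Psi(x)=\sigma(Ax-h)=\max_{y\in Y}\langle Ax-h,y\rangle.\tag{3}$$

The constant in (1) is $\Delta=\max_{y\in Y}\|y\|^2$. It equals $o+m^{2/p-1}$ for $p\le2$ and $o+1$ for $p\ge2$. The Lipschitz constant of $\Psi$ on $\mathbb R^n$ is $G=\max_{\|x\|\le1}\sigma(Ax)$, and $G\le\|A\|\sqrt\Delta$. We set

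$$G_*=\min\big(\sqrt{\pi/2}\,G,\ \|A\|\sqrt\Delta\big).$$

Let $U\subset\mathbb R^n$ be a subspace with orthonormal basis $(e_j)$. The *square function* of $A$ on $U$ is the vector

$$r(U)=\Big(\sum_j(Ae_j)^2\Big)^{1/2}=(r_B(U),r_D(U)).$$

Its $i$-th coordinate is the length of the projection onto $U$ of the $i$-th row of $A$. We fix a finite exponent $q\in[1,p]$, which the user may choose, and define

$$\gamma(U)=\|r_B(U)\|_1+q\|r_D(U)\|_q,\qquad \gamma_N=\max_{\dim U\le N}\gamma(U).\tag{4}$$

**Lemma 1** *For all $u_1,\dots,u_k\in\mathbb R^n$, the vector $r=(\sum_j(Au_j)^2)^{1/2}$ satisfies $\sigma(r)\le G_*(\sum_j\|u_j\|^2)^{1/2}$.*

*Proof.* Let $S^2=\sum_j\|u_j\|^2$. First, $\sigma(r)\le\sqrt\Delta\|r\|\le\sqrt\Delta\|A\|S$. Next, let $\xi$ be a combination of the $u_j$ with independent standard Gaussian coefficients. Then $\mathbb E|A\xi|=\sqrt{2/\pi}\,r$. Jensen's inequality gives $\sqrt{2/\pi}\,\sigma(r)\le\mathbb E\,\sigma(A\xi)\le G\,\mathbb E\|\xi\|\le GS$. ∎

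Apply Lemma 1 to an orthonormal basis, replacing $p$ by $2$ when $p>2$. This gives

$$\gamma_N\le2G_*\sqrt N\ \text{ if }q=p\le2,\qquad \gamma_N\le2\|A\|\sqrt{\Delta N}\ \text{ if }q=2\le p.\tag{5}$$

Let $H_q(M)$ be the $l^q$-norm of the vector of Euclidean row norms of a matrix $M$. Projections shorten rows, so

$$\gamma_N\le H_1(B)+q\lambda H_q(D).\tag{6}$$

Finally, if $\dim U\le N$, then $\|r_D(U)\|_\infty\le\lambda\|D\|$ and $\|r_D(U)\|_2\le\lambda\|D\|\sqrt N$. Hence

$$\|r_D(U)\|_q\le\lambda\|D\|N^{1/q}\quad\text{for }q\ge2.\tag{7}$$

Section 3 constructs the smoothing functions. Sections 4 and 5 present the two algorithms. Section 6 contains the lower bounds, and Section 7 compares the rates.

## 3. Smoothing of the norms

We give each coordinate its own smoothing parameter. Consider a finite function $\Phi(s,v)$ of $s\in\mathbb R^k$ and $v\in\mathbb R^k_+$ which is convex in $s$. Subgradients are taken in $s$. We call $\Phi$ *admissible* if $\Phi(0,0)\le0$ and

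$$\Phi(s+a,v')\le\Phi(s,v)+\langle y,a\rangle\quad\text{whenever }y\in\partial\Phi(s,v)\text{ and }v'\ge v+a^2.\tag{8}$$

Thus a move $a$ has no second order cost, provided that the parameter grows by $a^2$. A sum of admissible functions of disjoint groups of coordinates is admissible.

The first example is Osękowski's function [12, 6], written as a smoothing in the sense of [11]. Let $c(y)=\sqrt{2(1+\|y\|^2)}$, $\nu=\sum_iv_i$ and

$$\varphi(s,v)=\max_{\|y\|\le1}\big(\langle s,y\rangle-\sqrt\nu\,c(y)\big).$$

Its subgradients are the maximizers. One of them is $s/\sqrt{\max(\|s\|^2,2\nu-\|s\|^2)}$, read as $0$ when $s=0$.

**Lemma 2** *The function $\varphi$ is admissible, and $\varphi(s,v)\ge\|s\|-2\|v^{1/2}\|$.*

*Proof.* We have $\varphi(0,0)=0$, and the lower bound follows from $c\le2$ on the unit ball. Let $y$ be a maximizer at $(s,v)$ and let $\|y'\|\le1$. Put $\delta=\|y'-y\|$ and

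$$t=c(y)+\langle\nabla c(y),y'-y\rangle=\frac{2(1+\langle y,y'\rangle)}{c(y)}.$$

The Cauchy-Schwarz inequality gives $c(y)^2c(y')^2\ge4(1+\langle y,y'\rangle)^2+4\delta^2$. Since $c(y)\le2$, we get $c(y')^2\ge t^2+\delta^2$. Also $\nu'=\sum_iv_i'\ge\nu+\|a\|^2$, so $\sqrt{\nu'}c(y')\ge\sqrt\nu\,t+\|a\|\delta$.

The optimality condition $\langle s-\sqrt\nu\,\nabla c(y),y'-y\rangle\le0$ reads $\langle s,y'\rangle-\sqrt\nu\,t\le\varphi(s,v)$. Therefore

$$\langle s+a,y'\rangle-\sqrt{\nu'}c(y')\le\varphi(s,v)+\langle a,y'\rangle-\|a\|\delta\le\varphi(s,v)+\langle a,y\rangle.$$

Maximizing over $y'$ gives (8). ∎

**Lemma 3** *For each $q\in[1,\infty)$, there is an explicit admissible function $\psi_q$ on $\mathbb R\times\mathbb R_+$ such that $\psi_q(s,v)\ge|s|^q-(10q)^qv^{q/2}$.*

*Proof.* Take $\psi_1=\varphi$ and $\psi_2(s,v)=s^2-v$. In the other cases, $\psi_q$ will vanish at the origin, be differentiable in $s$ and be nonincreasing in $v$. It then suffices to prove (8) for $a\ne0$ and $v'=v+a^2$.

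*Case $1<q<2$.* Take $\psi_q(s,v)=(s^2+v)^{q/2}-10v^{q/2}$. Convexity in $s$, monotonicity in $v$ and the lower bound are clear. Let $z=s^2+v$ and

$$E=(z+2sa+2a^2)^{q/2}-z^{q/2}-qz^{q/2-1}sa,$$

where the last term is $0$ if $z=0$.

If $a^2\le z$, concavity of $t\mapsto t^{q/2}$ gives $E\le qa^2z^{q/2-1}$, and $z\ge v'/2$. If $a^2>z$, then $E\le(5^{q/2}+q)|a|^q\le\frac72q|a|^q$, and $a^2\ge v'/2$. In both cases

$$E\le\tfrac72\sqrt2\,qa^2(v')^{q/2-1}\le5qa^2(v')^{q/2-1}\le10\big((v')^{q/2}-v^{q/2}\big),$$

again by concavity. This is (8).

*Case $q>2$.* We flatten Burkholder's function [2] near $s=0$ to make it convex. Set $\psi_q(s,v)=2K(|s|,\sqrt v)$, where

$$K(\alpha,\beta)=\begin{cases}(\alpha-(q-1)\beta)(\alpha+\beta)^{q-1}&\text{if }\alpha\ge(q-2)\beta,\\-(q-1)^{q-1}\beta^q&\text{if }\alpha\le(q-2)\beta.\end{cases}$$

In the first region,

$$K_\alpha=q(\alpha+\beta)^{q-2}(\alpha-(q-2)\beta),\qquad K_\beta=-q(q-1)\beta(\alpha+\beta)^{q-2}.$$

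It follows that $K$ is $C^1$, convex and nondecreasing in $\alpha$, and nonincreasing in $\beta$. If $\alpha\ge2(q-1)\beta$, then $2K\ge\alpha^q$. Otherwise $2K-\alpha^q\ge-(2q^{q-1}+(2q)^q)\beta^q\ge-(3q)^q\beta^q$. This proves the lower bound.

Both $\psi_q$ and $\partial_s\psi_q$ are continuous, so we may assume $v>0$ in (8). Let

$$\alpha(t)=|s+ta|,\qquad\beta(t)=\sqrt{v+t^2a^2},\qquad J(t)=K(\alpha(t),\beta(t)).$$

The function $J$ is $C^1$, and the path meets the boundary between the regions at most twice. In the second region $J$ is concave, because $\beta$ is convex. In the first region $\alpha''=0$ and $\alpha'^2=\beta'^2+\beta\beta''=a^2$. Differentiating $J'=K_\alpha\alpha'+K_\beta\beta'$ then gives

$$J''=-q(q-1)(q-2)\,\beta(\alpha+\beta)^{q-3}(\alpha'+\beta')^2\le0.$$

So $J$ is concave, and $J(1)\le J(0)+J'(0)$. Since $\beta'(0)=0$, this is (8). ∎

For $\mu>0$, we smooth the $l^p$-norm on $\mathbb R^m$ by

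$$\chi_\mu(s,v)=\min_{w\in\mathbb R^m}\Big(\|s-w\|_p+\frac{\mu^{1-q}}q\sum_i\psi_q(w_i,v_i)\Big).$$

**Lemma 4** *The function $\chi_\mu$ is admissible, and its subgradients lie in the dual unit ball of $\|\cdot\|_p$. If $10q\|v^{1/2}\|_q\le\mu$, then $\chi_\mu(s,v)\ge\|s\|_p-\mu$.*

*Proof.* The minimum is attained by coercivity. It is convex in $s$, and $\chi_\mu(0,0)\le0$. Let $w$ be a minimizer and $y\in\partial\chi_\mu(s,v)$. Then $y$ is a subgradient of the norm at $s-w$, and also of the second term at $w$. Using $w+a$ as a competitor in $\chi_\mu(s+a,v')$ gives (8).

If $10q\|v^{1/2}\|_q\le\mu$, then Lemma 3, Young's inequality and $q\le p$ show that the second term is at least

$$\frac{\mu^{1-q}}q\|w\|_q^q-\frac\mu q\ \ge\ \|w\|_q-\mu\ \ge\ \|w\|_p-\mu.$$

The triangle inequality concludes. ∎

## 4. Smoothing along the iterates

In this section $p\in\{1,2\}$, so $\sigma$ is a sum of Euclidean norms of groups of coordinates. Let $\Phi$ be the corresponding sum of functions $\varphi$. By Lemma 2, it is admissible, $\partial\Phi\subset Y$, and $\Phi(s,v)\ge\sigma(s)-2\sigma(v^{1/2})$.

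**Algorithm 1 (Short memory)**

> Choose a step $\eta>0$. Set $s^0=v^0=0$.
>
> For $k=1,\dots,N$:
>
> 1. Take $y^k\in\partial\Phi(s^{k-1}+Ax^{k-1}-h,\ v^{k-1})$.
> 2. Set $x^k=\Pi_X(x^{k-1}-\eta A^*y^k)$, where $\Pi_X$ is the projection onto $X$.
> 3. Set $s^k=s^{k-1}+Ax^k-h$ and $v^k=v^{k-1}+(Ax^k-Ax^{k-1})^2$.
>
> Return $\bar x^N=\frac1N\sum_{k=1}^Nx^k$.

An iteration costs two products, one projection and $O(n+m+o)$ operations.

**Proposition 1** *Let $p\in\{1,2\}$. For every $\eta>0$, the distance from $\bar x^N$ to the set of minimizers tends to $0$, and for all $N\ge1$*

$$\Psi(\bar x^N)-\Psi(x^*)\le\frac1N\Big(\frac{R^2}{2\eta}+2\eta G_*^2\Big).\tag{9}$$

*For $\eta=R/(2G_*)$, the right-hand side is $2G_*R/N$.*

*Proof.* Apply (8) with $a=A(x^k-x^{k-1})$, and then the subgradient inequality. This gives

$$\Phi(s^k,v^k)-\Phi(s^{k-1},v^{k-1})\le\langle y^k,Ax^k-h\rangle\le\Psi(x^*)+\langle A^*y^k,x^k-x^*\rangle.$$

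By the projection inequality, the last term is at most

$$\frac1{2\eta}\big(\|x^{k-1}-x^*\|^2-\|x^k-x^*\|^2-\|x^k-x^{k-1}\|^2\big).$$

Let $S^2=\sum_{k\le N}\|x^k-x^{k-1}\|^2$. Lemma 1 gives $\Phi(s^N,v^N)\ge N\Psi(\bar x^N)-2G_*S$. Summing over $k$, we obtain

$$N\big(\Psi(\bar x^N)-\Psi(x^*)\big)+\frac{\|x^N-x^*\|^2}{2\eta}\le\frac{R^2-S^2}{2\eta}+2G_*S\le\frac{R^2}{2\eta}+2\eta G_*^2.$$

This proves (9). It also shows that $(x^N)$, and hence $(\bar x^N)$, is bounded. By (9), every cluster point of $(\bar x^N)$ is a minimizer. ∎

## 5. Smoothing along a subspace

We now keep all products in memory. We treat the slightly more general objective

$$F=f+\Psi,$$

where $f$ is a known proper closed convex function. Problem (2) corresponds to the indicator function of $X$. If $B$ is cheap compared with $D$, one may also move $\|Bx\|_1$ into $f$ and take $o=0$.

Given $N\ge1$ and $\Gamma>0$, set

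$$\rho=\frac{R^2}{12\Gamma},\qquad\mu=10\rho\Gamma,\qquad\tau=R\sqrt{\frac3N},\qquad\eta=\frac\rho\tau.$$

To each subspace $U$ we attach the convex function

$$\Phi_U(s)=\sum_{i=1}^o\varphi\big(s_i,\rho^2r_i(U)^2\big)+\chi_\mu\big(s_D,\rho^2r_D(U)^2\big).$$

It depends only on the restriction of $A$ to $U$, and it has three properties.

- **(a)** $\partial\Phi_U\subset Y$ and $\Phi_{\{0\}}(0)\le0$.
- **(b)** If $\gamma(U)\le\Gamma$, then $\Phi_U\ge\sigma-2\rho\Gamma-\mu=\sigma-R^2$.
- **(c)** Let $U\subset U^+$, $u\in U^+\cap U^\perp$, $\|u\|\le\rho$ and $y\in\partial\Phi_U(s)$. Then $\Phi_{U^+}(s+Au)\le\Phi_U(s)+\langle A^*y,u\rangle$.

Properties (a) and (b) follow from Lemmas 2 and 4. For (c), the Cauchy-Schwarz inequality gives

$$(Au)^2\le\rho^2r(U^+\cap U^\perp)^2=\rho^2r(U^+)^2-\rho^2r(U)^2,$$

so (8) applies.

**Algorithm 2 (Long memory)**

> Set $z=x^0$, $s=0$ and $U=\{0\}$.
>
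> For $k=1,\dots,N$, with $P$ the orthogonal projector onto $U$ and $Q=I-P$:
>
> 1. Take $y'\in\partial\Phi_U(s)$ and compute $g'=A^*y'$.
> 2. With $T(x)=s+\eta\big(Az-h+AP(x-z)\big)$, compute
> $$x^k=\arg\min_x\Big(\eta f(x)+\Phi_U(T(x))+\eta\langle Qg',x\rangle+\tfrac12\|x-z\|^2\Big),$$
> together with $y\in\partial\Phi_U(T(x^k))$ and $\xi\in\partial f(x^k)$ such that
> $$\eta\big(\xi+(AP)^*y+Qg'\big)=z-x^k.\tag{10}$$
> 3. Compute $g=A^*y$. Set $d=z-x^k$, $w=\eta Q(g-g')$ and $\theta_k=\dfrac{\tau}{2\tau+\|d\|+\|w\|}$.
> 4. Replace $U$, $s$ and $z$ by
> $$U^+=U+\operatorname{span}(d,w),\qquad s^+=s+\theta_k\eta(Ax^k-h),\qquad z^+=z-\theta_k(d+w).$$
>
> Return $\bar x^N=\sum_k\theta_kx^k\big/\sum_k\theta_k$.

The problem in step 2 is strongly convex. Since $\Phi_U$ is finite, its optimality condition provides $y$ and $\xi$.

We store an orthonormal basis of $U$ and its image under $A$. Both $z^+$ and $x^k$ lie in $x^0+U^+$. Hence step 2 needs no product, and step 4 needs at most two. Counting $Ax^0$, the algorithm uses at most $4N+1$ products. Its final subspace $U_N$ has dimension at most $2N$.

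Our main result is the following.

**Proposition 2** *Let $1\le q\le p\le\infty$ with $q$ finite. Assume that $\gamma(U_N)\le\Gamma$, which holds in particular if $\Gamma\ge\gamma_{2N}$. Then, for every $x$ with $\|x-x^0\|\le R$,*

$$F(\bar x^N)\le F(x)+\frac{78\,R\,\Gamma}{N^{3/2}}.\tag{11}$$

*Proof.* We may assume $F(x)<\infty$. Fix an iteration and write $\theta=\theta_k\in(0,\frac12]$.

*Step 1: the dual side.* Let $e=w/\|w\|$, with $e=0$ if $w=0$. Set

$$u=\frac\theta{1-\theta}(\rho e-\eta Qd).$$

Both $u$ and $e$ lie in $U^+\cap U^\perp$. Since $\rho=\eta\tau$,

$$\|u\|\le\frac{\tau}{\tau+\|d\|+\|w\|}\,\eta(\tau+\|d\|)\le\rho.$$

Let $\tilde s=T(x^k)=s+\eta(Ax^k-h)+\eta AQd$. Then

$$s^+=(1-\theta)(s+Au)+\theta(\tilde s-\rho Ae).$$

We use the convexity of $\Phi_{U^+}$, and then property (c) at $s$ and at $\tilde s$:

$$\Phi_{U^+}(s^+)\le(1-\theta)\Phi_U(s)+\theta\langle g',\rho e-\eta Qd\rangle+\theta\Phi_U(\tilde s)-\theta\rho\langle g,e\rangle.$$

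Since $y\in\partial\Phi_U(\tilde s)$,

$$\Phi_U(\tilde s)\le\Phi_U(s)+\eta\langle y,Ax^k-h\rangle+\eta\langle g,Qd\rangle.$$

Moreover $\langle g-g',\eta Qd-\rho e\rangle=\langle w,d\rangle-\tau\|w\|$. Hence

$$\Phi_{U^+}(s^+)-\Phi_U(s)\le\theta\eta\langle y,Ax^k-h\rangle+\theta\langle w,d\rangle-\theta\tau\|w\|.\tag{12}$$

*Step 2: the primal side.* Equation (10) reads $\eta(\xi+g)=d+w$. Since $\xi\in\partial f(x^k)$ and $y\in Y$, formula (3) gives

$$F(x)\ge f(x^k)+\langle y,Ax^k-h\rangle+\langle\xi+g,x-x^k\rangle.$$

Using $x^k=z-d$ and expanding $\|z^+-x\|^2$, we obtain

$$\begin{aligned}\theta\eta\big(f(x^k)+\langle y,Ax^k-h\rangle-F(x)\big)&\le\theta\langle d+w,x^k-x\rangle\\&=\tfrac12\|z-x\|^2-\tfrac12\|z^+-x\|^2+\tfrac{\theta^2}2\|d+w\|^2-\theta\|d\|^2-\theta\langle w,d\rangle.\end{aligned}\tag{13}$$

*Step 3: the balance.* Let $\mathcal E=\Phi_U(s)+\frac12\|z-x\|^2$, and let $\mathcal E^+$ be its value after the update. When we add (12) and (13), the terms $\theta\langle w,d\rangle$ cancel:

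$$\mathcal E^+-\mathcal E+\theta\eta\big(f(x^k)-F(x)\big)\le\tfrac{\theta^2}2\|d+w\|^2-\theta\big(\|d\|^2+\tau\|w\|\big).\tag{14}$$

The definition of $\theta$ gives $\theta(\|d\|+\|w\|)=\tau(1-2\theta)$. So the first term on the right is at most $\frac12\tau^2(1-2\theta)$. Since $\|d\|^2\ge\tau\|d\|-\tau^2/4$, we also have

$$\theta\big(\|d\|^2+\tau\|w\|\big)\ge\tau^2(1-2\theta)-\tfrac14\theta\tau^2.$$

The right-hand side of (14) is therefore at most $-\frac12\tau^2+\frac54\theta\tau^2$.

*Step 4: summation.* Let $\Theta=\sum_k\theta_k>0$. By (a), the initial value of $\mathcal E$ is at most $R^2/2$. The final value of $s$ is $\eta\Theta(A\bar x^N-h)$. By (b), the final value of $\mathcal E$ is at least $\eta\Theta\Psi(\bar x^N)-R^2$. Summing (14) and using the convexity of $f$, we get

$$\eta\Theta\big(F(\bar x^N)-F(x)\big)\le\tfrac32R^2-\tfrac12N\tau^2+\tfrac54\Theta\tau^2=\tfrac54\Theta\tau^2.$$

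Hence $F(\bar x^N)-F(x)\le\frac{5\tau^3}{4\rho}=45\sqrt3\,R\Gamma N^{-3/2}$, and $45\sqrt3<78$. ∎

Proposition 2 has the following consequences for problem (2).

- **Spectral and Lipschitz bounds.** With $q=\min(p,2)$ and $\Gamma$ given by (5), we recover (1) up to an absolute constant. For $1\le p\le2$, the error is even $O(GR/N)$.

- **Row norms.** With $\Gamma$ given by (6), the error is at most
$$\frac{78R\,\big(H_1(B)+q\lambda H_q(D)\big)}{N^{3/2}}.\tag{15}$$

- **A better exponent for $p>2$.** Suppose that $\|Bx\|_1$ is absent or included in $f$. Use (7) with $q=p$, or with $q=\ln(8N)$ if $p=\infty$. In every dimension, the error is at most
$$\frac{111\,p\,\lambda\|D\|R}{N^{3/2-1/p}}\quad(2\le p<\infty),\qquad\frac{213\,\lambda\|D\|R\ln(8N)}{N^{3/2}}\quad(p=\infty).\tag{16}$$

- **No norm of $A$ has to be known.** The condition $\gamma(U_N)\le\Gamma$ can be tested from the stored products. Given $\varepsilon>0$, run Algorithm 2 for $N=1,2,4,\dots$ with $\Gamma=\varepsilon N^{3/2}/(78R)$, and stop when the test succeeds. The output has error at most $\varepsilon$. At most $8N_\varepsilon$ products are used, where $N_\varepsilon$ is the smallest power of two $N$ such that $78R\gamma_{2N}\le\varepsilon N^{3/2}$.

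- **Isotropic total variation.** Propositions 1 and 2 remain true if $\|\cdot\|_1$ on the $B$ block is replaced, in $\sigma$ and in $\gamma$, by a sum of Euclidean norms of disjoint groups. It suffices to use one function $\varphi$ per group.

## 6. Lower bounds

We take $o=0$, $\lambda=1$, $X=\mathbb R^n$ and $x^0=0$. A method knows $u^0$ and the bounds that define the class of problems. It makes $N$ products with $D$ or $D^*$ and returns a point $\hat x$. All other computations are free. We use a resisting oracle with a bidiagonal structure, in the tradition of [10, 9]. In part (i), a damping of the chain produces the dependence on $p$.

**Proposition 3** *Let $N\ge1$, $n\ge2N+2$ and $R,H,L>0$. For every deterministic method and in each case below, there are $D$ and $u^0$ such that $Dx=u^0$ has a solution of norm at most $R$ and the stated inequalities hold.*

*(i) If $1\le\ell\le\min(p,N)$ and $m\ge6\cdot2^\ell N^2$:*

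$$H_p(D)\le H,\qquad\|D\hat x-u^0\|_p\ge\frac{\ell RH}{16N^{3/2}}.$$

*When $\ell=1$ and $p\le2$, this instance also satisfies $G\le\|D\|\sqrt\Delta\le H/\sqrt N$.*

*(ii) If $2\le p\le\infty$ and $m\ge16(N+1)^3$:*

$$\|D\|\le L,\qquad\|D\hat x-u^0\|_p\ge\frac{LR}{4(N+1)^{3/2-1/p}}.$$

*Proof.* Regard $\hat x$ as a vector submitted to $D$ at step $N+1$. After seeing the query of step $j\le N+1$, we choose:

- a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all vectors submitted to $D$ at steps $\le j$, which is possible since $n\ge2N+2$;
- a vector $c_j\in\mathbb R^m$, specified below, orthogonal to all vectors submitted to $D^*$ at steps $<j$.

We answer with the matrix $\sum_{t\le j}c_te_t^*$. By orthogonality, all answers agree with those of $D=\sum_{t\le N+1}c_te_t^*$, and

$$D\hat x\in\operatorname{span}(c_1,\dots,c_N).\tag{17}$$

By scaling, it suffices to treat one value of $(R,H)$ and one value of $(R,L)$.

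*(i)* Take $H=\sqrt2\,m^{1/p}$, $R=2\sqrt2N^{3/2}/\ell$ and $\kappa=\ell/(2N)\le\frac12$. Let $u^0=w_0=\mathbf 1$. We construct vectors $w_0\ge w_1\ge\dots\ge0$, and we write $I_j=\{i:(w_j)_i=1\}$.

At step $j\le N$, let $\mathcal Y_j$ consist of $\mathbf 1$, the indicator vector of $I_{j-1}$, and the vectors submitted to $D^*$ at steps $\le j$. Choose $w_j$ to be a vertex of the polytope

$$\{w:\ 0\le w\le w_{j-1},\ \ \langle y,w\rangle=(1-\kappa)\langle y,w_{j-1}\rangle\ \text{ for all }y\in\mathcal Y_j\}.$$

This polytope is nonempty, since it contains $(1-\kappa)w_{j-1}$. Set $w_{N+1}=(1-\kappa)w_N$, and define

$$\delta_0=0,\qquad\delta_j=w_{j-1}-w_j,\qquad c_j=\delta_j-(1-\kappa)\delta_{j-1}.$$

If $y$ was submitted to $D^*$ before step $j$, then $\langle y,\delta_j\rangle=\kappa\langle y,w_{j-1}\rangle=(1-\kappa)\langle y,\delta_{j-1}\rangle$. Thus $c_j\perp y$, as required.

We have $\sum_jc_j=\kappa(\mathbf 1-w_N)+\kappa w_N=\kappa\mathbf 1$. So $\kappa^{-1}\sum_je_j$ solves $Dx=u^0$, and its norm is $\sqrt{N+1}/\kappa\le R$. Since $\delta_j\ge0$ and $\sum_j\delta_j\le\mathbf 1$, we have $\sum_jc_j^2\le2\cdot\mathbf 1$. Hence $H_p(D)\le H$.

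A vertex has at most $N+2$ coordinates strictly between their bounds. The constraint given by $I_{j-1}$ therefore yields $|I_j|\ge(1-\kappa)|I_{j-1}|-(N+2)$. Using $1-\kappa\ge4^{-\kappa}$, we get

$$|I_N|\ge2^{-\ell}m-3N^2\ge2^{-\ell-1}m.$$

By (17), $D\hat x$ vanishes on $I_N$. Since $\ell+1\le2p$,

$$\|D\hat x-u^0\|_p\ge|I_N|^{1/p}\ge\frac{m^{1/p}}4=\frac{\ell RH}{16N^{3/2}}.$$

For the last claim, note that $Dx=\sum_j\alpha_j\delta_j$ with $\|\alpha\|\le2\|x\|$. The constraint given by $\mathbf 1$ yields $\|\delta_j\|_1\le\kappa m$. The Cauchy-Schwarz inequality in each coordinate then gives

$$\|Dx\|^2\le\sum_j\alpha_j^2\|\delta_j\|_1\le4\kappa m\|x\|^2.$$

For $\ell=1$ and $p\le2$, this means $\|D\|\sqrt\Delta\le\sqrt{2m/N}\,m^{1/p-1/2}=H/\sqrt N$.

*(ii)* Take $L=2$ and $R=\sqrt{N+1}$. Let $u^0=v_0=b_0$ be a canonical basis vector. At step $j\le N$, let $E_j$ be spanned by $v_0,\dots,v_{j-1}$ and the vectors submitted to $D^*$ at steps $\le j$. Since $\dim E_j\le2N$, some canonical basis vector $b_j$ has a projection onto $E_j$ of squared norm $t\le2N/m$. Let $v_j$ be its normalized projection onto $E_j^\perp$. Then

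$$\|v_j-b_j\|^2=2-2\sqrt{1-t}\le\frac{4N}m\le\frac1{4(N+1)^2}.$$

The vectors $v_0,\dots,v_N$ are orthonormal, so the $b_j$ are distinct.

Set $v_{N+1}=0$ and $c_j=v_{j-1}-v_j$. The required orthogonality holds, $\|D\|\le2$, and $D\sum_je_j=u^0$. By (17), $u^0-D\hat x=\sum_{j=0}^N\alpha_jv_j$ with $\sum_j\alpha_j=1$. We have $\|\cdot\|_p\le\|\cdot\|$ and $\|\alpha\|_p\ge(N+1)^{1/p-1}\|\alpha\|_1$. Therefore

$$\|D\hat x-u^0\|_p\ge\|\alpha\|_p-\frac{\|\alpha\|_1}{2(N+1)}\ge\frac12(N+1)^{1/p-1},$$

which is the stated bound. ∎

## 7. Comparison of the rates

For a single $l^p$ term, and under the dimension conditions of Proposition 3, Propositions 2 and 3 determine the best error that a deterministic method can guarantee with $N$ products.

| Class of operators | Exponent | Optimal error | Ratio of the two bounds |
|---|---|---|---|
| $G\le G_0$ and $H_p(D)\le H$ | $1\le p\le2$ | $R\min(G_0N^{-1},HN^{-3/2})$ | $O(1)$ |
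| $H_p(D)\le H$ | $1\le p\le N$ | $pRHN^{-3/2}$ | $O(1)$ |
| $\Vert D\Vert\le L$ | $2\le p<\infty$ | $LRN^{1/p-3/2}$ | $O(p)$ |

The first line uses Proposition 3(i) with $\min(H,G_0\sqrt N)$ in place of $H$. The second line uses $\ell=p$. It shows that (11), including the factor $q$ in (4), is sharp up to an absolute constant. The third line shows that the rate $1/N$ of (1) is not optimal for a single term with $p>2$.

For $p=\infty$ and a spectral bound, a factor $\ln N$ remains between (16) and Proposition 3(ii). For $p=\infty$, bounded rows and $m\ge3$, the choice $q=\ln m$ in (15) gives the rate of [8] with one factor $\ln m$.

For $p=1$, let $\Omega$ be any positive diagonal matrix and let $P$ be the projector onto $U$. The Cauchy-Schwarz inequality gives

$$G\le\sqrt{\operatorname{tr}\Omega}\;\|\Omega^{-1/2}A\|,\qquad\gamma(U)\le\sqrt{\operatorname{tr}\Omega}\;\|\Omega^{-1/2}AP\|_F.$$

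Both algorithms thus match (1) under the best rescaling of the rows, up to a constant. Algorithm 2 does the same for the Frobenius bound of [7]. Neither needs to know $\Omega$.

The gain can be large. Consider the weighted wavelet term $B=\operatorname{diag}(1,\frac12,\dots,\frac1n)W$ with $W$ orthogonal. For this term $\|B\|\sqrt o=\sqrt n$, whereas its Lipschitz constant is below $1.3$ and $H_1(B)\le1+\ln n$. For an unweighted orthogonal transform, the Lipschitz constant is $\sqrt n$ and no gain should be expected from that term.

Proposition 2 bounds the number of products, not the running time. Algorithm 2 stores $O(N(n+m+o))$ numbers and assumes that step 2 is solved exactly. When $f=0$, that step reduces to a problem in at most $2N$ variables. Our estimate also does not recover the faster rates of [7] for Schatten exponents below $2$ in the Euclidean case.
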